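# The Exact Worst-Case Order of Anderson Accelerated Feasibility Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each inner iteration of Feasible Sequential Linear Programming (FSLP) reduces the error by a factor $\kappa$ proportional to the trust-region radius. This paper determines how much of this guarantee survives Anderson Acceleration (AA). We assume strongly regular subproblems and coefficients bounded by a constant $D\ge1$, and we allow any memory schedule that never recalls a discarded iterate. For fixed $l$ and $\kappa\to0$, we find the exact power of $\kappa$ in the worst-case error of the $l$-th iterate. For standard AA($d$), this order is $1+\lceil (l-1)/d\rceil$, against $l$ without acceleration. On nondegenerate problems, where the iteration map is smooth, the order still falls behind $l$ by an amount that reaches $d\log_2d+O(d)$. On such problems a schedule loses no order if and only if its depth in every step $l$ is at most $\lceil l/2\rceil$. The matching examples have $O(l)$ variables and depend on $l$ and $\kappa$.

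## 1. Introduction

Real-time optimization benefits from solvers that can be interrupted at a feasible point. FSLP (Kiessling et al., 2022) restores feasibility by solving linear programs (LPs) with a frozen Jacobian. Each LP costs one constraint evaluation and contracts the error by $\kappa=L\Delta$, where $\Delta$ is the trust-region radius. Kiessling et al. (2023) apply the method of Anderson (1965) with depth $d$ to these inner iterations and report large savings. Their convergence theorem assumes bounded coefficients. After $l$ steps it gives a relative error $O(\kappa^{\lceil l/(d+1)\rceil})$, which is much weaker than the unaccelerated bound $\kappa^l$.

The general theory of AA leaves this gap open. For smooth contractions and bounded coefficients, Toth and Kelley (2015) show that AA does not worsen the linear rate if it starts close enough to the solution. In FSLP, however, the initial distance and the contraction factor shrink together. The one-step estimates of Evans et al. (2020) and Pollock and Rebholz (2021) contain higher-order terms in old residuals. Pollock and Rebholz (2021) and Frey et al. (2026) propose heuristics that limit acceleration in the early iterations.

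For nonsmooth maps, Chen and Kelley (2019) prove the factor $\kappa^{1/(d+1)}$ for nonnegative weights. Bian et al. (2021) and Bian and Chen (2022) obtain better factors for depth one or under structural assumptions. Quartz et al. (2026) give counterexamples to global convergence. To our knowledge, the worst-case order in $\kappa$ has not been determined for $d\ge2$, even for smooth maps.

In this paper, we determine it for every iteration index, both with and without changes of the optimal LP basis. The bound of Kiessling et al. (2023) can be improved, but for $d\ge2$ not to the unaccelerated one. In the nondegenerate case, the whole loss comes from filling the memory too early, and replacing the depth $\min\{l,d\}$ by $\min\{\lceil l/2\rceil,d\}$ removes it.

Section 2 recalls the inner iterations. Section 3 states the results and proves the upper bounds. Section 4 constructs the matching examples, and Section 5 concludes.

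## 2. Feasible Sequential Linear Programming

### 2.1 Notation & Problem Formulation

We consider the nonlinear program (NLP)
$$\min_{w\in\mathbb R^{n_w}}c^\top w\quad\text{s.t.}\quad Cw+g(P_yw)=0,\quad Aw+b\le0,\tag{1}$$
where $g$ is twice continuously differentiable and $P_y$ selects the nonlinear variables. Fix a feasible point $\hat w$ and a radius $\Delta>0$. Let $\mathcal B=\{w:\|w-\hat w\|_\infty\le\Delta\}$, and let $\Pi_{\mathcal B}$ be the projection onto $\mathcal B$. Norms without a subscript are Euclidean, and $a^+=\max\{a,0\}$.

### 2.2 Inner Iterations

Let $G^\top$ be the Jacobian of $g(P_y\,\cdot)$ at $\hat w$, and put
$$\delta(w)=g(P_yw)-g(P_y\hat w)-G^\top(w-\hat w).$$
We write $\Phi(w)$ for the solution of the parametric LP
$$\begin{aligned}\min_v\ c^\top v\quad\text{s.t.}\quad&Cv+g(P_y\hat w)+G^\top(v-\hat w)+\delta(w)=0,\\&Av+b\le0,\qquad\|P_y(v-\hat w)\|_\infty\le\Delta.\end{aligned}\tag{2}$$
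The unaccelerated iteration is $w_0=\hat w$, $w_{l+1}=\Phi(w_l)$. We use strong regularity in the form needed in the proofs of Kiessling et al. (2023), that is, at the given $\hat w$ and $\Delta$.

**Assumption 1 (Strong regularity).** For each $w\in\mathcal B$, problem (2) has a unique solution, and it lies in $\mathcal B$. Moreover, $\|\Phi(w)-\Phi(w')\|\le L_1\|\delta(w)-\delta(w')\|$ on $\mathcal B$.

Let $\tilde L$ be a Lipschitz constant of the Jacobian of $g(P_y\,\cdot)$ on $\mathcal B$. Set
$$L=\sqrt{n_w}\,L_1\tilde L,\qquad\kappa=L\Delta,$$
where $\sqrt{n_w}$ accounts for the Euclidean radius of the box. Then $\Phi$ is $\kappa$-Lipschitz on $\mathcal B$. We assume $\kappa\le1/2$ and denote the fixed point by $w^*$. We exclude the trivial case $w^*=\hat w$ and study the relative errors
$$e_l=\|w_l-w^*\|/\|\hat w-w^*\|$$
with the termination tests switched off.

**Definition 1 (Nondegenerate problem).** The problem is *nondegenerate* if $\Phi(w)=\Phi(\hat w)+S\delta(w)$ on $\mathcal B$ for a matrix $S$ with $\|S\|\le L_1$.

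The map $\Phi$ has this form when one basis of (2) is optimal for all $w\in\mathcal B$. In the nondegenerate case, $\Phi'$ has Lipschitz constant $L_1\tilde L\le\kappa/\|\hat w-w^*\|$.

## 3. Anderson Acceleration

A *memory schedule* is a sequence of depths $0\le m_l\le\min\{l,d\}$ such that the oldest stored index $i_l=l-m_l$ is nondecreasing. Let $r_j=\Phi(w_j)-w_j$. Step $l$ chooses weights $\alpha^{i_l},\dots,\alpha^l$ with sum one that minimize the norm of $\bar r=\sum_j\alpha^jr_j$, and sets
$$w_{l+1}=\Pi_{\mathcal B}\Big(\sum_{j=i_l}^l\alpha^j\Phi(w_j)\Big).\tag{3}$$
The weights are optimal if and only if
$$\langle\bar r,r_j\rangle=\|\bar r\|^2\qquad(i_l\le j\le l).\tag{4}$$

The schedule $m_l=\min\{l,d\}$ gives AA($d$), Algorithm 2 of Kiessling et al. (2023). The entries of their coefficient vector $\gamma$ are the partial sums $\alpha^{i_l}+\dots+\alpha^j$ for $i_l\le j<l$. Periodic restarts and the unaccelerated iteration are also memory schedules.

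**Assumption 2 (Bounded coefficients).** In the steps considered, $\|\gamma\|_\infty\le D$.

This implies $\sum_j|\alpha^j|\le M:=1+2dD$.

We now define the two sequences that will turn out to be the worst-case orders. Let $p_0=q_0=0$. If $m_l=0$, let $p_{l+1}=p_l+1$ and $q_{l+1}=q_l+1$. Otherwise, let
$$p_{l+1}=1+p_{i_l+1},\qquad q_{l+1}=1+\min\{q_l,\ q_{i_l}+q_{i_l+1}\}.\tag{5}$$

**Lemma 1.** All increments of $(p_l)$ and $(q_l)$ are $0$ or $1$.

*Proof.* We use induction. The increments are clearly at most one, and they equal one if $m_l\le1$. If $m_l\ge2$, then $i_{l-1}\le i_l\le l-2$, so
$$q_l\le1+q_{i_{l-1}}+q_{i_{l-1}+1}\le1+q_{i_l}+q_{i_l+1}.$$
Hence $q_l\le q_{l+1}$. Likewise, $p_l=1+p_{i_{l-1}+1}\le p_{l+1}$. ∎

The upper bounds rest on the fact that an optimal combination cannot give much weight to one isolated large residual.

**Lemma 2.** Let Assumptions 1 and 2 hold and let $m_l\ge1$. Put $i=i_l$ and $E=\max_{i<j\le l}e_j$. Then $e_{l+1}\le7M\kappa E$. If the problem is nondegenerate, then also
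$$e_{l+1}\le3\kappa e_l+7M\kappa E\max\{e_i,E\}.$$

*Proof.* Translate and scale so that $w^*=0$ and $\|\hat w\|=1$. We have $e_j/2\le\|r_j\|\le3e_j/2$ and $\|\bar r\|\le\|r_l\|$. Therefore
$$|\alpha^i|\,\|r_i\|\le\|\bar r\|+\sum_{j>i}|\alpha^j|\,\|r_j\|\le\tfrac32(1+M)E,$$
which gives
$$\sum_j|\alpha^j|e_j\le(3+4M)E\le7ME.\tag{6}$$
Let $v=\sum_j\alpha^j\Phi(w_j)$. The projection is nonexpansive, so $e_{l+1}\le\|v\|\le7M\kappa E$.

In the nondegenerate case, put $J=\Phi'(0)$. Then $\|J\|\le\kappa$ and $\|\Phi(w_j)-Jw_j\|\le\kappa e_j^2/2$. Since $\sum_j\alpha^jw_j=v-\bar r$,
$$(1-\kappa)\|v\|\le\kappa\|\bar r\|+\frac\kappa2\sum_j|\alpha^j|e_j^2.$$
The second claim now follows from (6). ∎

**Theorem 1 (Upper bounds).** Let Assumptions 1 and 2 hold and let $\bar\kappa:=10M\kappa\le1$. For every memory schedule and every $l$, we have $e_l\le\bar\kappa^{p_l}$. If the problem is nondegenerate, then $e_l\le\bar\kappa^{q_l}$.

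*Proof.* We use induction on $l$. If $m_l=0$, then $e_{l+1}\le\kappa e_l$. Otherwise, Lemmas 1 and 2 give $e_{l+1}\le7M\kappa\,\bar\kappa^{p_{i+1}}$ with $i=i_l$. In the nondegenerate case they give
$$e_{l+1}\le3\kappa\,\bar\kappa^{q_l}+7M\kappa\,\bar\kappa^{q_i+q_{i+1}}\le\bar\kappa^{q_{l+1}}.\qquad∎$$

The main result is that neither order can be increased at any index.

**Theorem 2 (Lower bounds).** Fix a memory schedule and $N\ge1$. There is $c_N>0$ such that, for every sufficiently small $\kappa$, the following exist:

- (a) a problem with $e_N\ge c_N\kappa^{p_N}$;
- (b) a nondegenerate problem with $e_N\ge c_N\kappa^{q_N}$.

Both have $O(N)$ variables and $g\in C^\infty$, and both satisfy Assumption 1 with $L\Delta=\kappa$. The iterates $w_0,\dots,w_N$ do not depend on which least-squares solutions are chosen. In the steps that produce them, the minimum-norm solutions satisfy $\|\gamma\|_\infty\le1$.

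The proof is given in Section 4. We first evaluate the orders.

**Corollary 1 (Orders of AA($d$)).** Let $m_l=\min\{l,d\}$. Put $\nu_0=1$ and $\nu_k=3\cdot2^{k-1}-1$ for $k\ge1$. For $l\ge1$,
$$p_l=1+\Big\lceil\frac{l-1}d\Big\rceil,\qquad q_l=\min_{k\ge0}\big\{\nu_k+(l-1-kd)^+\big\}.$$
The lag $l-q_l$ is nondecreasing, and for large $l$ it equals
$$\max_{k\ge0}\,(kd+1-\nu_k)=d\log_2d+O(d).$$

*Proof.* The formula for $p_l$ follows directly from (5). Denote the stated minimum by $Q_l$, and let $Q_0=0$.

We have $q_1=1$, $q_{d+1}=2$ and $q_{(k+1)d+1}\le1+2q_{kd+1}$. Hence $q_{kd+1}\le\nu_k$, and Lemma 1 yields $q_l\le Q_l$.

For the converse, it suffices to show $Q_{l+1}\le1+\min\{Q_l,Q_i+Q_{i+1}\}$ for $l\ge1$ and $i=(l-d)^+$. The increments of $Q$ are $0$ or $1$, which handles the first entry. If $i=0$, then $Q_{l+1}\le\nu_1=1+Q_0+Q_1$.

Let $i\ge1$. Some $k$ attains $Q_{i+1}$ and satisfies $\nu_k\le Q_i$. Indeed, take a minimizer for $Q_{i+1}$ if $Q_{i+1}=Q_i$, and a minimizer for $Q_i$ otherwise. Since $\nu_{k+1}\le2\nu_k+1$,
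$$Q_{l+1}\le\nu_{k+1}+(i-kd)^+\le1+Q_i+Q_{i+1}.$$

Finally, $kd-\nu_k$ is maximal for $k=\log_2d+O(1)$. ∎

**Corollary 2 (Schedules without loss).** Every schedule has $p_l\le l$ and $q_l\le l$. Moreover:

- $q_l=l$ for all $l$ if and only if $m_l\le\lceil l/2\rceil$ for all $l$;
- $p_l=l$ for all $l$ if and only if $m_l\le1$ for all $l$.

*Proof.* The inequalities follow from Lemma 1. Suppose $q_j=j$ for $j\le l$. By (5), $q_{l+1}=l+1$ holds exactly when $2(l-m_l)+1\ge l$. Similarly, if $p_j=j$ for $j\le l$, then $p_{l+1}=l+1$ holds exactly when $m_l\le1$. ∎

Table 1 shows the consequences for the depths tested by Kiessling et al. (2023).

*Table 1. Worst-case orders as $\kappa\to0$.*

| | FSLP | AA(1) | AA(5) | AA(15) |
|---|---|---|---|---|
| First $l$ with $p_l\ge6$ | 6 | 6 | 22 | 62 |
| First $l$ with $q_l\ge6$ | 6 | 6 | 12 | 32 |
| Final lag $l-q_l$ | 0 | 0 | 6 | 38 |

## 4. Worst-Case Examples

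This section proves Theorem 2. Two parallel residuals can be combined to zero, so the least-squares problem treats their secant point as an exact solution. The error of that point can then persist for as long as the pair is stored.

We first construct slow *runs*. These are sequences that follow (3), without projection, for some choice of optimal weights. We then add coordinates that force this choice, and finally realize the resulting maps by NLPs.

Throughout, $\rho>0$ is sufficiently small. Constants in $O(\cdot)$ depend only on $N$, and $\asymp$ denotes equality up to such constants. A *plain step* puts all weight on the newest point.

### 4.1 Scalar Steps

Consider scalars $x_j\ne0$ with prescribed images $y_j=\rho\lambda_jx_j$, where $\lambda_j\in[0,2]$, and residuals $r_j=y_j-x_j$. Suppose that $|x_n|\le|x_{n-1}|/3$. Then $|r_n-r_{n-1}|\asymp|x_{n-1}|$. The *secant weights* on the indices $n-1$ and $n$ are $\beta$ and $1-\beta$, where
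$$\beta=\frac{r_n}{r_n-r_{n-1}},\qquad0<|\beta|\le\frac23.$$
They give residual zero. Their output is given by the classical secant error formula,
$$\beta y_{n-1}+(1-\beta)y_n=\frac{\rho\,x_{n-1}x_n(\lambda_n-\lambda_{n-1})}{r_n-r_{n-1}}.\tag{7}$$

**Lemma 3.** Suppose also that $\lambda_n\ne\lambda_{n-1}$ and $i_l\le n-1<l$. For any later values $\lambda_j\in[0,2]$, steps $n,\dots,l$ admit weights with residual zero such that
$$|x_{n+1}|\asymp\rho\,|x_n|\,|\lambda_n-\lambda_{n-1}|,\qquad x_{n+1+j}=(4^{-j}+O(\rho))\,x_{n+1}$$
for $0\le j\le l-n$. In each step, the newest weight is nonzero and $\|\gamma\|_\infty\le2/3$.

*Proof.* Use the secant weights in step $n$ and apply (7). In step $n+j$ with $j\ge1$, put
$$a=4^{-j},\qquad\mu=\frac{(1-a)\,r_{n+j}}{r_n-r_{n-1}}.$$
Assign the weights $a\beta+\mu$, $a(1-\beta)-\mu$ and $1-a$ to the indices $n-1$, $n$ and $n+j$. They sum to one and give residual zero. Their output is
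$$x_{n+j+1}=ax_{n+1}+\mu(y_{n-1}-y_n)+(1-a)y_{n+j}=ax_{n+1}+O(\rho|x_{n+j}|).$$
Induction gives the stated sizes and $\mu=O(\rho)$. Each entry of $\gamma$ is $0$, $a\beta+\mu$ or $a$. ∎

### 4.2 A Run for the General Case

Let $x_0=1$. Take $\lambda_j=2$ for even $j$ and $\lambda_j=1$ for odd $j$. We claim that for every $l\le N$ there is a scalar run $x_0,\dots,x_l$ with
$$0<|x_{j+1}|\le|x_j|/3,\qquad|x_l|\asymp\rho^{p_l}.$$
If $m_l=0$, the run for $l+1$ is obtained by appending a plain step to the run for $l$. Otherwise, take the run for $n=i_l+1$ and apply Lemma 3. This gives $|x_{l+1}|\asymp\rho^{1+p_n}=\rho^{p_{l+1}}$ and proves the claim.

Take the run for $N$, and let $\psi(x)=1-(x-1)^2$. We have $\psi(x_0)=1$ and $\psi(x_j)=(2+O(\rho))x_j$ for $j\ge1$. Thus $|\psi(x_j)|$ at least halves in each step.

Let $\varphi$ be the piecewise linear interpolant of $(0,0)$ and the points $(\psi(x_j),y_j)$, extended by constants. Its values and slopes are $O(\rho)$. With nodes $\zeta_k$, it can therefore be written as
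$$\varphi(s)=\omega_0+\rho\sum_{k=1}^{N+2}\omega_k|s-\zeta_k|,\qquad\omega_k=O(1).\tag{8}$$
The points $z_j=x_j$ form a run of $\Psi=\varphi\circ\psi$, and $\Psi(0)=0$.

### 4.3 A Run for the Nondegenerate Case

Here the indices are divided into consecutive *groups*, each of which will use its own direction in space. We first construct the scalar data.

**Scalar data.** By induction, we build sequences $x_0=1,x_1,\dots,x_l$ of two types.

- Type A($l$): the last group consists of a single value, possibly repeated, and $|x_l|\asymp\rho^{q_l}$.
- Type B($l$), for $l\ge1$: the indices $l-1$ and $l$ lie in the same group, $|x_l|\le|x_{l-1}|/3$, $|x_{l-1}|\asymp\rho^{q_{l-1}}$ and $|x_l|\asymp\rho^{q_l}$.

In both types, $\lambda_l$ is still free. Repeated values share the same $\lambda$. The single point $x_0$ has type A(0).

If $q_{l+1}=q_l+1$, start from type A($l$) and make one of two moves.

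1. Set $\lambda_l=0$ and take a plain step, whose output is zero. Open a new group with $x_{l+1}=\rho x_l$. This gives type A($l+1$).
2. Set $\lambda_l=1+x_l$ and take a plain step to $x_{l+1}=y_l$ within the group. This gives type B($l+1$).

If $q_{l+1}=q_l$, put $n=i_l+1$. By (5),
$$q_{l+1}=q_l=1+q_{n-1}+q_n,\tag{9}$$
so $n<l$. Start from type B($n$) and make one of two moves.

3. Set $\lambda_n=\lambda_{n-1}$ and use the secant weights on $n-1,n$ in all steps $n,\dots,l$. Their output is zero by (7). Open a new group with $x_{n+1}=\dots=x_{l+1}=\rho x_{n-1}x_n$. This gives type A($l+1$). We call these repeated points a *pause*.
4. Set $\lambda_j=1+x_j$ for $n\le j\le l$ and apply Lemma 3 within the group. Since $\lambda_{n-1}=1+x_{n-1}$, we have $|\lambda_n-\lambda_{n-1}|\asymp|x_{n-1}|$. This gives type B($l+1$).

Take a sequence of type A($N$) and set $\lambda_N=0$. Its distinct values decrease in modulus by a factor of at least three.

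The construction has the following property.

**(P)** *In a plain step, the memory contains no value from an earlier group other than that group's last one.*

To see this, note that an earlier group with several distinct values was closed by move 3, say at index $n$. Suppose a later plain step $l$ had $i_l\le n-1$. Then (5), Lemma 1 and relation (9) for that move would give $q_{l+1}\le1+q_{n-1}+q_n\le q_l$. But plain steps are used only when $q_{l+1}=q_l+1$.

**Directions.** For each group $k$, choose a unit vector $u_k$ such that
$$\langle u_k,u_{k'}\rangle=\frac{r_{\mathrm{first}(k')}}{r_{\mathrm{last}(k)}}\qquad(k<k'),\tag{10}$$
where first and last refer to the indices of a group. The prescribed Gram matrix is $I+O(\rho)$, so such vectors exist. We work in their span. For $j$ in group $k$, define
$$o_k=\sum_{k'>k}x_{\mathrm{first}(k')}u_{k'},\qquad z_j=x_ju_k+o_k,\qquad Y_j=y_ju_k+o_k.$$
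The point $z_j$ will have image $Y_j$, and hence residual $r_ju_k$.

Each step has its weights supported in one group $k$. If its scalar output is $x$, its vector output is $xu_k+o_k$. For $x=0$, this is the first point of the next group. The weights therefore generate $z_1,\dots,z_N$.

They are also optimal. Moves 3 and 4 have residual zero, and plain steps satisfy (4) by (P) and (10). In all steps, $\|\gamma\|_\infty\le1$.

**Lemma 4.** There is a $C^\infty$ map $\Psi$ with $\Psi(0)=0$ and $\Psi(z_j)=Y_j$ that is constant near $z_0$. Its first and second derivatives are $O(\rho)$.

*Proof.* For $j$ in group $k$, we have $\|o_k\|=O(\rho|x_j|)$. Hence $z_j/x_j=u_k+O(\rho)$ and $Y_j/x_j=O(\rho)$. Define a linear map $J$ by $Jz_n=Y_n$ for the last index $n$ of every group. The vectors $z_n/x_n$ form a nearly orthonormal basis, so $\|J\|=O(\rho)$.

Let $z_j\ne z_n$ lie in the group $k$ with last index $n$. That group was closed by move 3, so
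$$\lambda_j-\lambda_n=x_j-x_{n-1},\qquad|x_{n-1}|\le|x_j|,\qquad\|o_k\|=O(\rho|x_{n-1}x_n|).$$
With $\theta=x_j/x_n$, we have $z_j=\theta z_n+(1-\theta)o_k$. Consequently,
$$Y_j-Jz_j=\rho x_j(x_j-x_{n-1})u_k+(1-\theta)(I-J)o_k=O(\rho\|z_j\|^2).\tag{11}$$

The norms of the distinct points $z_j$ decrease by a factor of at least two. The balls with centers $z_j$ and radii $\|z_j\|/4$ are thus disjoint and exclude the origin. Let $\chi$ be a smooth cutoff that equals one near zero and is supported in the ball of radius $1/4$. Summing over distinct points, set
$$\Psi(z)=Jz+\chi\Big(\frac{z-z_0}{\|z_0\|}\Big)(Y_0-Jz)+\sum_{j\ge1}\chi\Big(\frac{z-z_j}{\|z_j\|}\Big)(Y_j-Jz_j).$$
The derivative bounds follow from (11) and $\|z_0\|=1+O(\rho)$. ∎

### 4.4 Forcing the Weights

The runs above use particular minimizers of least-squares problems that may have many. Additional coordinates remove this freedom.

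**Lemma 5.** For either run, there are vectors $s_0,\dots,s_{N-1}$ such that the chosen weights minimize $\|\sum_j\alpha^js_j\|$ in every step. The vectors are equal within a pause and linearly independent apart from these repetitions.

*Proof.* We construct the vectors in order. Each time, $f$ denotes a new unit vector orthogonal to all previous ones.

First let $l$ lie outside the pauses. If $m_l=0$, take $s_l=f$. Otherwise, let $v$ be the point of least norm in the affine hull of $s_{i_l},\dots,s_{l-1}$. It is nonzero by linear independence. Step $l$ has $\alpha^l\ne0$, so we can define $s_l$ by
$$\sum_j\alpha^js_j=\bar s:=\tfrac12(v+\|v\|f).$$
For $i_l\le j<l$, we have $\langle\bar s,s_j\rangle=\|v\|^2/2=\|\bar s\|^2$. The same holds for $j=l$, because the weights sum to one. This is (4). Also, $s_l$ has a nonzero component along $f$.

Now let a pause occupy the indices $n+1,\dots,l+1$. Let $\bar s$ be the optimal combination in step $n$, and put $v=s_n-\bar s$. Then $v\perp\bar s$, and $v\ne0$ because $\beta\ne0$. Give every index of the pause the vector
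$$s=\bar s+\tfrac12(v+\|v\|f).$$
Since $\langle\bar s,s\rangle=\|\bar s\|^2$, the secant weights remain optimal through step $l$. Step $l+1$, if it occurs, is plain. By (P), its memory contains no vectors other than $s_n$ and $s$. It is optimal because $\langle s,s_n\rangle=\|s\|^2$. ∎

Choose orthonormal coordinates on the span of the $s_j$ such that the first coordinate of $s_0$ is positive and that of every other $s_j$ is zero. With the weights of step $l$, define recursively
$$\xi_0=0,\qquad H(z_l)=\xi_l+s_l,\qquad\xi_{l+1}=\sum_j\alpha^jH(z_j).$$
These definitions agree on repeated points. The first coordinate of $H(z_l)$ is the same positive number for all $l$, and we extend it as a constant. We extend the other coordinates to smooth, compactly supported functions that are constant near $z_0$.

Choose $\varepsilon>0$ so small that $\varepsilon H$ and its first two derivatives are bounded by $\rho$. Consider the map
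$$(z,\xi)\mapsto(\Psi(z),\varepsilon H(z)).\tag{12}$$
At $(z_j,\varepsilon\xi_j)$, its residual is $(\Psi(z_j)-z_j,\varepsilon s_j)$. The chosen weights minimize both parts of the squared norm, so every minimizer must do so. By linear independence, all minimizers give the same total weight to each distinct point.

Thus AA applied to (12) from $(z_0,0)$ necessarily produces the points $(z_l,\varepsilon\xi_l)$. The only free entries of $\gamma$ multiply the zero residual differences within a pause, and the minimum-norm solution sets them to zero. The run of Section 4.2 has no pauses, so its least-squares matrices now have full column rank.

### 4.5 Formulation of the NLPs

*Proof of Theorem 2(b).* Use the variables $w=(z-z_0,\xi)$, with $\hat w=0$ and $\Delta=2$. Let $P_y$ select $z-z_0$. Denote the first coordinate of $\xi$ by $\tau$ and the remaining coordinates of $w$ by $\tilde w$. In these variables, (12) reads
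$$(\tau,\tilde w)\mapsto(\bar\tau,\ \bar v+g(P_yw)),$$
where $\bar\tau>0$ and $\bar v$ are constants, $g(0)=0$ and $\nabla g(0)=0$. Consider
$$\min\,-\tau\quad\text{s.t.}\quad\tilde w=\frac\tau{\bar\tau}\,\bar v+g(P_yw),\qquad\tau\le\bar\tau.\tag{13}$$

The origin is feasible and $\delta(w)=g(P_yw)$. Without the trust region, (2) has the unique solution $(\bar\tau,\bar v+\delta(w))$. For $w\in\mathcal B$, this point has norm $1+O(\rho)$, so it also solves (2) with the trust region. Hence $\Phi$ is the map (12), and the problem is nondegenerate with $L_1=1$ and $\tilde L=O(\rho)$.

The run lies in the interior of $\mathcal B$, so the projection is inactive. The fixed point has $z=0$ and satisfies $\|\hat w-w^*\|\le2$. Therefore $e_N\ge\|z_N\|/2\asymp\rho^{q_N}$. We also have $L\Delta\le K\rho$ for a constant $K$ depending only on $N$. Take $\rho=\kappa/K$, and enlarge $\tilde L$ if necessary so that $L\Delta=\kappa$. ∎

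*Proof of Theorem 2(a).* Now $z=x$ is scalar. Keep $\hat w=0$, $\Delta=2$, the bound $\tau\le\bar\tau$, and the equations of (13) for the other coordinates of $\xi$. Add variables $t_k^\pm\ge0$ and a parameter $\eta>0$. Minimize $-\tau+\sum_k(t_k^++t_k^-)$, and replace the equation for $x$ by
$$\begin{aligned}x-1&=(\omega_0-1)\frac\tau{\bar\tau}+\frac1\eta\sum_k\omega_k(t_k^++t_k^-),\\\frac{t_k^+-t_k^-}\eta&=\rho(1-\zeta_k)\frac\tau{\bar\tau}-\rho(x-1)^2.\end{aligned}$$

The origin is feasible, and the nonlinear terms vanish there to first order. In (2), these terms are frozen at the current iterate. Ignore the trust region at first. For fixed $\tau$, the unique optimal $t_k^\pm$ are the positive and negative parts of their prescribed difference. For small $\eta$, their total cost has Lipschitz constant less than one as a function of $\tau$. The unique optimum therefore has $\tau=\bar\tau$ and
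$$t_k^++t_k^-=\eta\rho\,|\psi(x)-\zeta_k|,$$
where $x$ is the current iterate. By (8), the new value of $x$ is $\Psi(x)$. This solution lies in the interior of $\mathcal B$. Assumption 1 holds with $L_1=O(1)$, and $\tilde L=O(\rho)$.

Thus $\Phi$ is the map (12) with additional coordinates $\eta T(x)$, where $T$ is continuous and independent of $\eta$. At $\eta=0$, the least-squares matrices of this map have full column rank. The first $N$ iterates and coefficient vectors are therefore continuous in $\eta$ at zero. For small $\eta>0$, the coefficients remain unique, $\|\gamma\|_\infty\le1$, and $e_N\ge|x_N|/4\asymp\rho^{p_N}$. Choose $\rho$ as in part (b). ∎

**Remark 1.** Scaling all variables by a common factor changes neither $\kappa$ nor $e_l$. The examples can thus be normalized to $L=1$ and $\Delta=\kappa$.

**Remark 2.** In (13), every iterate with $l\ge1$ has $\tau=\bar\tau$. Its constraint violation equals $\|\Phi(w_l)-w_l\|_\infty\asymp e_l$. The lower bound in part (b) therefore also applies to the infeasibility measure in the termination test of FSLP.

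## 5. Conclusion

Under strong regularity and bounded coefficients, the recurrences (5) give the exact worst-case order of each accelerated feasibility iterate as $L\Delta\to0$. To guarantee a given high order, AA($d$) needs about $d$ times as many constraint evaluations as the unaccelerated iteration. On nondegenerate problems it needs $d\log_2d+O(d)$ additional ones, and $\min\{\lceil l/2\rceil,d\}$ is the largest schedule that avoids this loss.

These are worst-case statements in exact arithmetic, and they are consistent with the savings observed in applications. The examples have ill-conditioned least-squares problems, which are rank-deficient while repeated points are stored. The lower bounds do not cover regularized least squares or data-dependent removal of columns.
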